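\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{theoremdup}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\title{\normalsize\bf A simple auction gives a 12-approximation for the restricted Santa Claus problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the restricted Santa Claus problem, each of $n$ jobs has a fixed size and is eligible for some of $m$ machines. The goal is to distribute the jobs so that the least loaded machine receives as much as possible. Anil Kumar and Narayanaswamy presented a polynomial time 12-approximation algorithm using linear and semidefinite programming. The best known ratio, $4+\varepsilon$, is obtained by local search on layered alternating trees.

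We give a short, self-contained proof of the 12-approximation theorem. The algorithm is an ascending auction: an unsatisfied machine takes a cheap set of jobs from their owners and raises their prices. One invariant, that the total price never exceeds the total bid of the satisfied machines, gives both the ratio and a bound of $3m^2$ completed rounds for each guess of the optimum. The guarantee holds against the value of the Configuration LP, although no linear program is solved. The proof uses no clustering, rounding, alternating trees or matroids.
\end{abstract}

\section{Introduction}
The Santa Claus problem asks for a division of indivisible resources that treats the worst-off recipient as well as possible. In scheduling terms, there is a set $\M$ of $m$ machines and a set $\J$ of $n$ jobs, and job $j$ has size $p_{ij}$ on machine $i$. In the restricted case, studied by Bansal and Sviridenko~\cite{BS}, we have $p_{ij}\in\{0,P_j\}$. Figure~\ref{fig:problem} states this case, with $\J_i$ denoting the set of jobs of nonzero size on machine $i$. Unless $\mathrm{P}=\mathrm{NP}$, it has no polynomial time approximation with ratio below $2$~\cite{BD}.

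\begin{figure}[H]
\centering
\fbox{\begin{tabular}{lp{13cm}}
\textit{Input:} & A size $P_j>0$ for each job $j\in\J$, and a set $\J_i\subseteq\J$ of eligible jobs for each machine $i\in\M$.\\[2pt]
\textit{Output:} & Pairwise disjoint bundles $A_i\subseteq\J_i$ whose \emph{value} $\min_{i\in\M}\sum_{j\in A_i}P_j$ is as large as possible.
\end{tabular}}
\caption{The restricted Santa Claus problem}
\label{fig:problem}
\end{figure}

Bansal and Sviridenko obtained the ratio $O(\log\log m/\log\log\log m)$ by clustering the machines and rounding the Configuration LP. Feige~\cite{Feige} used the Lov\'asz Local Lemma to bound the integrality gap of this LP by a large constant, and Haeupler, Saha and Srinivasan~\cite{HSS} made his argument algorithmic. Recently Li~\cite{Li} found a much shorter randomised rounding, based on partial resampling. It is applied after clustering, and the ratio it guarantees exceeds $32$.

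Asadpour, Feige and Saberi~\cite{AFS} bounded the gap by $4$ using the alternating trees of Haxell~\cite{Haxell}. The current bound, which is nonconstructive, is $3.4$~\cite{BH}. The main difficulty with alternating trees is their running time. Pol\'a\v{c}ek and Svensson~\cite{PS} made it quasi-polynomial. Annamalai, Kalaitzis and Svensson~\cite{AKS} made it polynomial, with ratio $6+2\sqrt{10}+\varepsilon\approx12.33$. The ratio was then reduced to $6+\varepsilon$ by Cheng and Mao~\cite{CM18}, and to $4+\varepsilon$ by Davies, Rothvoss and Zhang~\cite{DRZ} and by Cheng and Mao~\cite{CM19}.

Anil Kumar and Narayanaswamy~\cite{KN} took another route to the ratio $12$. They solve the Configuration LP, cluster the machines, and show with an alternating tree that the clustered instance has a good solution. They then use a vector program to select one machine in each cluster, and finish by rounding an assignment LP.

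\subsection{Our Results}
We give a new proof of the main theorem of~\cite{KN}. As in that paper, the guarantee is relative to the value $T^*$ of the Configuration LP, which is at least the optimum $\OPT$.

\begin{theorem}\label{thm:main}
The restricted Santa Claus problem has a deterministic polynomial time 12-approximation algorithm. The allocation it returns has value at least $T^*/12$.
\end{theorem}

The algorithm keeps a price on each job and lets unsatisfied machines bid for jobs. The obstacle to the usual analysis of such an auction is that a machine which loses most of its bundle may abandon the rest. Expensive jobs are then left with no owner to account for their prices. Two rules remove this obstacle.
\begin{enumerate}
\item A machine that takes small jobs takes at least three times what it needs. It therefore loses a lot before it abandons anything.
\item It prices these jobs so that its surplus is worth exactly half of its bid. In the analysis, whoever takes one of them compensates the owner at twice its price. By the time the owner is unsatisfied, its whole bid has been passed on to later bidders.
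\end{enumerate}

The simplest earlier proof known to us of a ratio of at most $12$ is that of~\cite{DRZ}. The two proofs compare as follows.
\begin{enumerate}
\item In~\cite{DRZ}, big jobs are handled through the dual of a transversal matroid, with exchange and expansion lemmas. Here, taking a big job just raises its price by one.
\item Like~\cite{AKS,CM18,CM19}, the algorithm of~\cite{DRZ} builds and collapses the layers of a search tree. Its analysis shows that the layers grow geometrically and that a signature vector decreases lexicographically, and then counts signatures by means of integer partitions. These steps bound the running time, so they remain when one asks only for the ratio $12$. Here there is no search structure: the total price rises by at least $1/3$ in each round and never exceeds $m^2$.
\end{enumerate}
We do not recover the ratio $4+\varepsilon$.

Our proof invokes no earlier result, but it borrows several ideas. On big jobs alone, the algorithm is the classical auction for bipartite matching~\cite{Bertsekas,DGS}. Asking for more than one needs is the ``greedy players'' idea of~\cite{AKS}, and the Configuration LP already serves purely as a tool of analysis in~\cite{PS,AKS}. Charging evicted objects to those that evict them is familiar from streaming algorithms for weighted matching~\cite{FKMSZ}. The closest work in method is by B\'erczi, Chandrasekaran, Chekuri, Liu and Ravi~\cite{BCCLR}, on covering a polymatroid by independent sets. They replace an exponential tree search by a push-relabel algorithm, and bound the history of the pushes in terms of the levels of the currently placed elements. Our contribution is the bidding and pricing rule that makes an argument of this kind work for jobs of arbitrary sizes.

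\subsection{Organisation of the paper}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:outline} describes the auction, Sections~\ref{sec:round}--\ref{sec:bids} analyse it, and Section~\ref{sec:proof} deduces Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
After clearing denominators, we may assume that the sizes $P_j$ are positive integers. For a vector $v$ indexed by jobs and a set $S\subseteq\J$, we write $v(S)=\sum_{j\in S}v_j$.

\subsection{Configuration LP}
A \emph{configuration} of machine $i$ for a target $T\ge0$ is a set $C\subseteq\J_i$ with $P(C)\ge T$. Let $\C(i,T)$ be the family of these sets. The Configuration LP~\cite{BS}, denoted $CLP(T)$, asks for numbers $x_{iC}\ge0$ such that
\[
\sum_{C\in\C(i,T)}x_{iC}\ge1\quad(i\in\M),
\qquad\qquad
\sum_{i\in\M}\ \sum_{C\in\C(i,T):\,j\in C}x_{iC}\le1\quad(j\in\J).
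\]
Let $T^*$ be the largest target for which it is feasible. It is then feasible for all smaller targets. Since the sizes are integers, so is $T^*$. An optimal allocation is a $\{0,1\}$ solution of $CLP(\OPT)$, so $\OPT\le T^*\le P(\J)$. We use the LP only through the following form of weak duality.

\begin{lemma}\label{lem:dual}
Suppose that $CLP(T)$ is feasible. Given prices $\pi_j\ge0$ on the jobs, let $y_i=\min\{\pi(C):C\in\C(i,T)\}$. Then $\sum_{i\in\M}y_i\le\pi(\J)$.
\end{lemma}
\begin{proof}
For a feasible $x$, the two families of constraints give, in turn,
\[
\sum_{i\in\M}y_i\le\sum_{i\in\M}\sum_{C\in\C(i,T)}x_{iC}\,\pi(C)\le\pi(\J).\qedhere
\]
\end{proof}

\subsection{Big jobs and Small jobs}
Fix an integer target $T\ge1$ and put $p_j=12P_j/T$. Until Section~\ref{sec:proof}, ``size'' refers to $p$. Thus a configuration has size at least $12$, and we want to give each machine size at least $1$.

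\begin{definition}
A job $j$ is \emph{big} if $p_j\ge1$, and \emph{small} otherwise. A machine $i$ holding the bundle $A_i$ is \emph{satisfied} if $p(A_i)\ge1$.
\end{definition}

\section{Rising prices are enough}

\subsection{Algorithm Outline}\label{sec:outline}
The auction for target $T$ maintains disjoint bundles $A_i\subseteq\J_i$, initially empty, and prices $\pi_j$, initially zero. The \emph{unit price} of job $j$ is $\pi_j/p_j$. If all machines are satisfied, the auction \emph{succeeds} and returns the bundles. Otherwise an arbitrary unsatisfied machine $i$ performs the following \emph{round}, and the process repeats.

\begin{enumerate}
\item \textbf{List the offers.}
\begin{enumerate}
\item For each big job $j\in\J_i$, the set $\{j\}$ is a \emph{big offer}. Its \emph{quote} is $\pi_j$.
\item If the small jobs of $\J_i$ have total size at least $3$, sort them by nondecreasing unit price. The shortest prefix $S$ of size at least $3$ is the \emph{small offer}. Its size $s=p(S)$ satisfies $3\le s<4$. With $r$ the largest unit price in $S$, its \emph{quote} is
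\[
\pi(S)+(12-s)\,r.
\]
\end{enumerate}
\item \textbf{Bid.} Choose an offer $S$ with the smallest quote $q$, and set the \emph{bid} of $i$ to $b_i=\lfloor q\rfloor+1$. If there is no offer, or if $b_i>m$, the auction stops and \emph{fails}.
\item \textbf{Take.} Remove the jobs of $S$ from all other bundles, and set $A_i=S$. Jobs that $i$ drops in doing so become unowned and keep their prices.
\item \textbf{Reprice.} If $S=\{j\}$ is a big offer, set $\pi_j=b_i$. If $S$ is the small offer, set
\[
\pi_j=\frac{b_i\,p_j}{2(s-1)}\qquad\text{for each }j\in S.
\]
\end{enumerate}
Throughout, $b_k$ denotes the most recent bid of machine $k$.

\subsection{Analysing a single round}\label{sec:round}
We first check that the smallest quote is a lower bound on the price of every configuration.

\begin{lemma}\label{lem:quote}
In a round of machine $i$, for every $C\in\C(i,T)$ there is an offer with quote at most $\pi(C)$.
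\end{lemma}
\begin{proof}
If $C$ contains a big job $j$, take the offer $\{j\}$. Otherwise $C$ consists of small jobs of total size at least $12$, so the small offer $S$ exists. The quantity $\pi_j-rp_j$ is nonpositive on $S$ and nonnegative on the other small jobs of $\J_i$. Hence $\pi(C)-r\,p(C)\ge\pi(S)-rs$. As $p(C)\ge12$, this gives $\pi(C)\ge\pi(S)+(12-s)r$.
\end{proof}

\begin{lemma}\label{lem:round}
Consider a completed round with chosen offer $S$ and bid $b$. Let $\pi$ and $\pi'$ be the prices before and after it.
\begin{enumerate}
\item[(a)] No price decreases, and $\pi'(\J)\ge\pi(\J)+1/3$.
\item[(b)] If $S$ is the small offer, then $\pi(S)+\pi'(S)\le b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Prices of big jobs are always integers, so taking a big job raises its price by exactly $1$.

Now let $S$ be the small offer, so that $b>\pi(S)+(12-s)r$ and $3\le s<4$. The old unit prices in $S$ are at most $r<b/8$, and the new unit price is $b/(2(s-1))>b/6$. So no price decreases. Since $r\ge\pi(S)/s$, we also have $b>12\,\pi(S)/s$. Therefore
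\[
\pi(S)\le\frac{s}{12}\,b\le\frac b3
\qquad\text{and}\qquad
\pi'(S)=\frac{s}{2(s-1)}\,b\ge\frac{2b}{3}.
\]
As $b\ge1$, this proves (a). Part (b) follows from
\[
\frac{s}{12}+\frac{s}{2(s-1)}=1-\frac{(s-3)(4-s)}{12(s-1)}\le1.\qedhere
\]
\end{proof}

\subsection{Bounding the total price}\label{sec:total}
The next lemma is the heart of the proof. Note that its left side includes the unowned jobs.

\begin{lemma}\label{lem:total}
Initially and after every completed round, $\displaystyle\pi(\J)\le\sum_{k\text{ satisfied}}b_k$.
\end{lemma}
\begin{proof}
Define the \emph{debt} of machine $k$ by
\[
d_k=\begin{cases}
0&\text{if $k$ is unsatisfied,}\\[2pt]
b_k&\text{if $k$ holds a big job,}\\[2pt]
b_k\,\dfrac{p(A_k)-1}{s_k-1}&\text{if $k$ is satisfied by small jobs,}
\end{cases}
\]
where $s_k$ is the size of the offer that $k$ took last. A bundle can only shrink between the rounds of its machine, so $d_k\le b_k$ for each satisfied $k$. It thus suffices to prove that $\pi(\J)\le\sum_kd_k$.

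Both sides start at zero. Consider a round in which machine $i$ takes $S$ with bid $b$, and the prices change from $\pi$ to $\pi'$. The total price rises by $\pi'(S)-\pi(S)$, and $d_i$ rises from $0$ to $b$. The debt of another machine $k$ changes only if $k$ loses jobs, and each job it loses still carries the price that $k$ gave it.
\begin{itemize}
\item Suppose that $S=\{j\}$ is a big offer. If $j$ had an owner $k$, then $d_k$ falls by $b_k=\pi_j$. So the total debt rises by at least $b-\pi_j=\pi'(S)-\pi(S)$.
\item Suppose that $S$ is the small offer. Removing a job $j\in S$ from $A_k$ lowers $d_k$ by at most $b_kp_j/(s_k-1)=2\pi_j$. This includes the case where $k$ becomes unsatisfied, because the formula for $d_k$ vanishes at $p(A_k)=1$. So the total debt rises by at least $b-2\pi(S)$, which is at least $\pi'(S)-\pi(S)$ by Lemma~\ref{lem:round}(b).
\end{itemize}
In both cases the total debt rises at least as much as the total price.
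\end{proof}

\subsection{Bounding the bids}\label{sec:bids}

\begin{lemma}\label{lem:success}
The auction stops after at most $3m^2$ completed rounds. If $CLP(T)$ is feasible, it succeeds.
\end{lemma}
\begin{proof}
The bid in every completed round is at most $m$, so $\pi(\J)\le m^2$ by Lemma~\ref{lem:total}. The bound on the number of rounds follows from Lemma~\ref{lem:round}(a).

Suppose that $CLP(T)$ is feasible. Then every machine $k$ has a configuration; let $y_k$ be the current price of its cheapest one. By Lemma~\ref{lem:quote}, machine $k$ has an offer in each of its rounds, and $b_k\le y_k+1$ when it bids. This inequality persists, because prices never decrease. At the start of a round of an unsatisfied machine $i$, Lemmas~\ref{lem:dual} and~\ref{lem:total} give
\[
\sum_{k\in\M}y_k\ \le\ \pi(\J)\ \le\sum_{k\text{ satisfied}}b_k\ \le\ \sum_{k\ne i}(y_k+1).
\]
Hence $y_i\le m-1$, and the new bid of $i$ is at most $m$. So the auction never fails.
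\end{proof}

\subsection{Proving Theorem \ref{thm:main}}\label{sec:proof}
It remains to search for the target.

\begin{theoremdup}
The restricted Santa Claus problem has a deterministic polynomial time 12-approximation algorithm. The allocation it returns has value at least $T^*/12$.
\end{theoremdup}
\begin{proof}
We maintain integers $L<U$ with $T^*<U$, together with an allocation of value at least $L/12$ in the original sizes. Start with $L=0$, $U=P(\J)+1$ and empty bundles. While $U>L+1$, run the auction for $T=\lfloor(L+U)/2\rfloor$. If it succeeds, store its allocation and set $L=T$. If it fails, then $T^*<T$ by Lemma~\ref{lem:success}, and we set $U=T$. At the end $U=L+1$, so $L\ge T^*\ge\OPT$.

There are $O(\log(P(\J)+1))$ auctions. Each completes at most $3m^2$ rounds, and a round consists of sorting at most $n$ numbers and $O(m+n)$ further operations. Every price is either an integer in $[0,m]$ or has the form $6bP_j/(12P(S)-T)$, with $S\subseteq\J$ and an integer $1\le b\le m$. So all prices and quotes have polynomial bit length, and the running time is polynomial.
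\end{proof}

\section{Conclusion}\label{sec:conclusion}
An ascending auction, analysed through a single invariant, suffices for a 12-approximation to the restricted Santa Claus problem. The constant comes from Lemma~\ref{lem:round}(b), where a bid must cover both the old and the new price of a set of size between $3$ and $4$. We leave open whether an auction with other pricing rules can reach the ratio $4+\varepsilon$.

\end{document}
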